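# Slowness across time scales in a model of visual cortex: sharp rates and error bounds independent of depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we study the hierarchical algorithms for similarity learning of Caponnetto, Poggio and Smale. Their error bound deteriorates at every layer, and its analysis charges a factor $r^2$ when the time scale is multiplied by $r$. With no additional hypothesis, we show that a layer-by-layer training rule has an error bound independent of the number of layers. We also determine, up to absolute constants, the worst-case loss of persistency between two time scales. The critical factor turns out to be $r\sum_k\min\{rp_k,p_k^{-1/2}\}$, where the $p_k$ are the class probabilities. It is always $o(r^2)$, it is linear for finitely many classes, and it has order $r^{4/3}$ for geometrically decreasing probabilities. We prove matching lower bounds whenever no class has probability above $1/3$.

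## 1 Introduction

Many techniques learn invariant representations by requiring that related stimuli receive nearby features. Some obtain the related pairs from time sequences [8] [16] [12], and others from transformed copies of an image [14] [9] [15]. Guarantees for multi-layer architectures are known for supervised layer-wise training [5] [2] and for specific hierarchical models of the data [10].

We work in the framework of Caponnetto, Poggio and Smale [3], who extended the error analysis of Maurer [12] to a hierarchy of Gaussian kernels driven by a stationary sequence of images. The representation on a patch $v$ is described by the mean similarity $m_v$ of two independent images and by the mean square displacement $s_v$ over the time scale of its layer. Let $w$ be a parent of $v$, with a time scale $r$ times longer, and let $\epsilon_w$ be the probability that two independent images share a class at $w$. The main result of [3] (Propositions 4.1 and 4.2 there) bounds the error at $w$ by

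$$\left(\sqrt{m_v}+\sqrt{s_v}+\sqrt{\delta}\right)^2-\epsilon_w,\qquad \delta=1-a+e^{-2\lambda},\qquad\text{provided}\quad \lambda\le\frac1{2br^2}. \tag{1}$$

Here $\lambda$ is the tuning sharpness at $w$, and $a,b\in[0,1]$ measure the effect of the linear operator used at $w$. Each further layer contributes another term $\sqrt\delta$. We are not aware of a later improvement of this bound.

Our main result is a training rule such that, for a descendant $v$ of $w$ in *any* lower Gaussian layer, the error at $w$ is at most

$$m_v-\epsilon_w+D_v(r)+\eta. \tag{2}$$

The tolerance $\eta>0$ is arbitrary, $r$ is the ratio of the two time scales, and $D_v(r)\le r^2s_v$ is explicit. The term $D_v(r)$ tends to zero as soon as

$$s_v\cdot r\sum_k\min\{rp_k,\;p_k^{-1/2}\}\to0,$$

and we show that this scale is optimal. We also strengthen (1) for every operator, trained or not.

Linear growth of the mean square displacement is classical for reversible Markov chains [1]. Non-reversible processes can move much faster, and [6] gives recent bounds on their relaxation times in the Markov case. Our processes need be neither reversible nor Markov. Our estimate borrows a device from the improved Cheeger inequality of Kwok, Lau, Lee, Oveis Gharan and Trevisan [11]: the levels of a function are weighted by their distance from a finite set of values. We apply it along trajectories, with weights depending on the classes and a separate treatment of rare classes.

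The independence of depth rests on the universality of Gaussian kernels [4], which was studied for hierarchies in [13]. The idea that a hierarchy of slow features should preserve information is taken from Escalante-B. and Wiskott [7]. Comparing a trained layer with a copy of an earlier one is also a familiar argument [2].

Section 2 recalls the framework. Section 3 gives the error analysis for arbitrary operators, Section 4 presents two algorithms whose bounds do not depend on depth, and Section 5 contains the lower bounds. The proofs are deferred to the Appendix.

## 2 The hierarchy of feature mappings and the visual stimuli

The definitions of this section come from [3]. Let $R\subset\mathbb R^2$ be the retina.

**Hypothesis 2.1** *The set of images $\mathrm{Im}(R)$ is compact in $L^2(R)$ and consists of functions with values in $\{-1,1\}$.*

The layers $V(0),\dots,V(J)$ are finite families of disks in $R$, called patches, whose radius increases with the layer. For $j\ge1$, each $w\in V(j)$ has a nonempty set of children $\mathrm{Ch}(w)=\{v\in V(j-1):v\subset w\}$.

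Each patch carries a continuous mapping $\phi_v$ from $\mathrm{Im}(R)$ to the unit sphere of a separable Hilbert space $\mathcal H_v$, which we take to be the closed span of the range of $\phi_v$. We write

$$K_v(f,f')=\langle\phi_v(f),\phi_v(f')\rangle,\qquad d_v(f,f')=\phi_v(f)-\phi_v(f'),$$

so that $\|d_v\|^2=2(1-K_v)$.

For $v\in V(0)$, $K_v(f,f')$ is the mean of $ff'$ over $v$. For $w\in V(j)$ with $j\geq 1$, let $\mathcal H_{\widehat w}=\bigoplus_{v\in\mathrm{Ch}(w)}\mathcal H_v$, with the inner product averaged over the children. Let $\phi_{\widehat w}=(\phi_v)_v$ and $d_{\widehat w}=(d_v)_v$. Then

$$K_w(f,f')=\exp\left(-\lambda_j\|\Pi_wd_{\widehat w}(f,f')\|^2\right), \tag{3}$$

where $\lambda_j>0$ and $\Pi_w$ is a symmetric operator on $\mathcal H_{\widehat w}$ with $0\le\Pi_w\le I$. By a *hierarchy* we mean a choice of all the $\lambda_j$ and $\Pi_w$, the patches being fixed.

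The kernels (3) are positive. Whenever a bound below involves a patch $v\in V(0)$, it is understood that $K_v\ge0$. The proofs in [3] use this condition as well.

The stimulus is a stationary process $(F_t)_{t\in\mathbb Z}$ in $\mathrm{Im}(R)$. We denote by $\mu$ the law of $F_0$ and by $F_0'$ an independent copy of $F_0$. Each patch has a finite or countable measurable partition $\mathcal C_v=\{C_v(k)\}_k$ of $\mathrm{Im}(R)$ into classes. Null classes are ignored. We call $p_v=(\mu(C_v(k)))_k$ the *class law* at $v$.

**Hypothesis 2.2** *There are positive integers $\tau_0,\dots,\tau_J$, each dividing the next, such that for all $v\in V(j)$, all $k$ and all measurable $A,B\subseteq C_v(k)$,*

$$\mathbb P[F_0\in A,\ F_{\tau_j}\in B]\ge\mu(A)\mu(B).$$

We do not need the assumption in [3] that the patches of a layer have identically distributed features.

Given a threshold $\sigma\in[0,2]$, two images are declared to be in the same class at $v$ when $\|d_v(f,f')\|^2<\sigma$. Let $\mathrm{Err}_v(\sigma)$ be the probability that this answer is wrong for $(F_0,F_0')$. For $v\in V(j)$ we put

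$$\epsilon_v=\sum_k\mu(C_v(k))^2,\qquad m_v=\mathbb E\,K_v(F_0,F_0'),\qquad s_v=\mathbb E\|d_v(F_0,F_{\tau_j})\|^2 .$$

## 3 Change of time scale and error analysis

We state our bounds for the mean error

$$\overline{\mathrm{Err}}_v=\frac12\int_0^2\mathrm{Err}_v(\sigma)\,d\sigma .$$

This is the error of a uniformly random threshold, a standard device which needs no labels. Some fixed threshold does at least as well. The first Proposition removes the cross term from the bound $(\sqrt{m_v}+\sqrt{s_v})^2-\epsilon_v$ of [3, Proposition 4.1].

**Proposition 3.1** *For every patch $v$,*

$$\overline{\mathrm{Err}}_v\le m_v+s_v-\epsilon_v\qquad\text{and}\qquad\mathrm{Err}_v(1)\le2\,\overline{\mathrm{Err}}_v .$$

The central question is how far a feature which is slow on one time scale can move on a longer one. The answer depends on the class law.

**Definition 3.1** *For a class law $p=(p_k)$, a number $x>0$, an integer $r\ge1$ and $s\ge0$, let*

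$$\Gamma_p(x)=\sum_k\min\{xp_k,\;p_k^{-1/2}\},\qquad D(p,r,s)=\min\Big\{r^2s,\ \inf_{u>0}\big[u+4rs\,\Gamma_p(r/u)\big]\Big\}.$$

*We write $D_v(r)=D(p_v,r,s_v)$.*

**Proposition 3.2** *For every $v\in V(j)$ and every integer $r\ge1$,*

$$\mathbb E\|d_v(F_0,F_{r\tau_j})\|^2\le D_v(r). \tag{4}$$

*Moreover*

$$D(p,r,s)\le4\sqrt{r\,\Gamma_p(r)\,s}\qquad\text{if } r\,\Gamma_p(r)\,s\le1/4, \tag{5}$$

$$D(p,r,s)\le4rs\sum_kp_k^{-1/2}\qquad\text{if there are finitely many classes.} \tag{6}$$

The estimate used in [3] is $r^2s_v$, which guarantees slowness on the longer scale only when $s_v\ll r^{-2}$. By (5), it is enough that $s_v\ll1/(r\Gamma_p(r))$.

We always have $\Gamma_p(r)\le r$, and $\Gamma_p(r)/r\to0$ by dominated convergence. Splitting the sum at $p_k=r^{-2/3}$ gives the following orders.

| Class law | $r\,\Gamma_p(r)$ |
|---|---|
| $N$ equally likely classes | $r\min\{r,N^{3/2}\}$ |
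| any fixed finite law | $\asymp r$ |
| $p_k\asymp\theta^k$, $0<\theta<1$ | $\asymp r^{4/3}$ |
| $p_k\asymp k^{-\alpha}$, $\alpha>1$ | $\asymp r^{4/3+2/(3\alpha)}$ |
| any fixed law | $o(r^2)$ |

We now pass from one layer to the next. For $w\in V(j+1)$, the parameters in (1) are

$$a=\frac{\mathbb E\|\Pi_wd_{\widehat w}(F_0,F_0')\|^2}{\mathbb E\|d_{\widehat w}(F_0,F_0')\|^2},\qquad b=\frac{\mathbb E\|\Pi_wd_{\widehat w}(F_0,F_{\tau_{j+1}})\|^2}{\mathbb E\|d_{\widehat w}(F_0,F_{\tau_{j+1}})\|^2},$$

with the convention $0/0=1$.

**Proposition 3.3** *Let $w\in V(j+1)$ and $r=\tau_{j+1}/\tau_j$. Let $\bar m$ and $\bar D$ be the averages of $m_v$ and $D_v(r)$ over $v\in\mathrm{Ch}(w)$. For every $\Pi_w$ and every $\lambda=\lambda_{j+1}>0$,*

$$m_w\le\bar m+(1-\bar m)(1-a+ae^{-2\lambda}),\qquad s_w\le2\lambda b\bar D,$$

*and hence*

$$\overline{\mathrm{Err}}_w\le\bar m-\epsilon_w+(1-\bar m)(1-a+ae^{-2\lambda})+2\lambda b\bar D. \tag{7}$$

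Under the assumptions of [3], all children have the same $m_v$ and $s_v$, and $2\lambda br^2\le1$. Proposition 3.3 then gives $m_w\le m_v+\delta$ and $s_w\le s_v$, which implies [3, Proposition 4.2]. The bound (7) is at most $m_v+s_v+\delta-\epsilon_w$, that is, (1) without its three cross terms. For fixed finite class laws, (6) gives this conclusion for $\lambda$ of order $1/(br)$, where (1) allows only $1/(br^2)$.

## 4 Algorithms with error bounds independent of depth

In [3] the operator at $w$ is chosen to minimize $\delta$. Proposition 3.1 suggests minimizing $m_w+s_w$ instead, a quantity which also involves no labels. We further require the operators to be injective, so that they may attenuate information but never discard it.

**Definition 4.1** *Let $\eta>0$. A hierarchy is $\eta$-greedy if, for every $j\ge1$ and $w\in V(j)$, the operator $\Pi_w$ is injective and $m_w+s_w$ is within $\eta$ of its infimum over all choices of $(\Pi_w,\lambda_j)$, the lower layers being fixed.*

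The following Proposition is our main result. Its case $t=1$ is (2).

**Proposition 4.1** *For every $\eta>0$ there are $\eta$-greedy hierarchies. Each of them has the following properties at every $w\in V(j)$, $j\ge1$.*

*(i) The quantity $m_w+s_w$ is within $\eta$ of its infimum over all hierarchies.*

*(ii) Let $v\in V(i)$ be a descendant of $w$ with $1\le i<j$, and let $r=\tau_j/\tau_i$. For every $t\ge1$,*

$$\overline{\mathrm{Err}}_w\le\mathbb E\big[K_v(F_0,F_0')^t\big]-\epsilon_w+t\,D_v(r)+\eta. \tag{8}$$

*Here $K_v$ and $D_v(r)$ may be computed in the given hierarchy or in any other one.*

Neither the number of intermediate layers nor their tolerances appear in (8). By (i), the guarantee is, up to $\eta$, at least as good as every bound obtained by iterating (1), whatever operators are used. The exponent $t$ also allows the bound to improve from one layer to a higher one, which (1) never does when $\epsilon_w=\epsilon_v$.

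The difference from (1) can be large. Take one patch per layer and finitely many images, all distinct on the bottom patch and each forming its own class. At each time, let the image be redrawn from $\mu$ with probability $\theta$ and kept otherwise. Then $a=b$ for every operator, so the constraint in (1) forces

$$\delta\ge1-a+\max\{0,\,1-1/(ar^2)\}\ge1-r^{-2}.$$

Since $m_v\ge\epsilon_w$, the bound (1) is at least $3/4$ for all $r\ge2$ and all $\theta>0$. In (8), take $K_v$ from the first layer with $\Pi_v=I$ and $\lambda_1=1$, and take $t=\theta^{-1/2}$. The bound then tends to $\eta$ as $\theta\to0$.

Like the results of [3], Proposition 4.1 concerns the law of the process. We do not claim a sample size for Definition 4.1, or a bound on the resulting $\lambda_j$. At the price of a logarithm, however, independence of depth can be obtained with explicit operators that need no training.

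For $w$ above layer $i$, let $\mathrm{Av}_{v|w}$ denote the mean over the descendant $v\in V(i)$ reached from $w$ by repeatedly choosing a uniformly random child.

**Proposition 4.2** *Fix the layers up to $i\ge0$ and a number $\lambda>0$. Put $\lambda_{i+1}=\lambda$ and $\lambda_j=e^{2\lambda}/2$ for $j>i+1$. There are operators, depending only on $\lambda$ and the kernels of layer $i$, such that for all $j>i$ and $w\in V(j)$,*

$$\overline{\mathrm{Err}}_w\le\mathrm{Av}_{v|w}\,m_v-\epsilon_w+e^{-2\lambda}+2\lambda\,\mathrm{Av}_{v|w}\,D_v(\tau_j/\tau_i).$$

If the last average is always at most $D\in(0,1)$, the choice $e^{-2\lambda}=D$ bounds the last two terms by $D(1+\log(1/D))$ in all layers at once.

## 5 Optimality of the dependence on the time scale

Throughout this section $p$ is a finite or infinite class law with $p_k\le1/3$ for all $k$. There is one patch per layer, with $v\in V(1)$ and $\tau_0=\tau_1=1$. An *example with law $p$* consists of a space of images, a stationary process, a pair $(\Pi_v,\lambda_1)$, and a partition with law $p$ used in layers $0$ and $1$, all satisfying Hypotheses 2.1 and 2.2.

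The left side of (4) never exceeds $2$. The next result therefore shows that Proposition 3.2 determines the worst case up to an absolute constant, simultaneously in $p$, $r$ and $s$.

**Proposition 5.1** *For every $r\ge2$ and $s>0$ there is an example with law $p$ such that*

$$s_v\le s\qquad\text{and}\qquad\mathbb E\|d_v(F_0,F_r)\|^2\ge10^{-4}\min\{1,D(p,r,s)\}.$$

The scale $1/(r\Gamma_p(r))$ is also critical for the error itself. Add a patch $w\in V(2)$ with $\tau_2=r$. We call an example *uninformative at $w$* if, for every hierarchy, every class law $p'$ and every $\zeta>0$, some partition $\mathcal C_w$ with law $p'$ satisfies Hypothesis 2.2 and

$$\inf_\sigma\mathrm{Err}_w(\sigma)\ge\min\{\epsilon_w,1-\epsilon_w\}-\zeta .$$

The minimum on the right is the error of the best rule which ignores the images. In such an example, no way of choosing the operators from the unlabelled process can guarantee more than that rule does.

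**Proposition 5.2** *(i) For every $r\ge2$ there is an example with law $p$, uninformative at $w$, such that*

$$m_v\le\frac{19}{20},\qquad s_v\le\frac{648}{r\,\Gamma_p(r)} .$$

*(ii) For every $\beta\in(0,1)$ there is a constant $C=C(p,\beta)$ with the following property. For all large $r$ there is an example with law $p$, uninformative at $w$, such that*

$$m_v+s_v-\epsilon_v\le\beta,\qquad s_v\le\frac{C}{r\,\Gamma_p(r)} .$$

To compare with the upper bounds, suppose that $v$ and $w$ have the same class law $p$ and that the bound of Proposition 3.1 at $v$ is at most $\beta$. If $r\Gamma_p(r)s_v\to0$, then (5) and (8) give $\overline{\mathrm{Err}}_w\le\beta+\eta+o(1)$. If $r\Gamma_p(r)s_v$ is merely bounded, part (ii) shows that all accuracy can be lost in one layer, however small $\beta$ is.

Part (i), applied with $\epsilon_w=19/20$, shows that a general bound $m_v-\epsilon_w+\rho s_v+\eta$, attainable for every $\eta>0$, requires $\rho\ge r\Gamma_p(r)/12960$. For finite laws, (6) and (8) provide $\rho=\min\{r^2,4r\sum_kp_k^{-1/2}\}$. This coefficient is thus optimal up to an absolute constant for all $r\ge2$ when the classes are equally likely, and for all $r\ge(\min_kp_k)^{-3/2}$ in general.

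## References

[1] K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.*, 2:137–172, 1992.

[2] E. Belilovsky, M. Eickenberg, and E. Oyallon. Greedy layerwise learning can scale to ImageNet. arXiv:1812.11446, 2019.

[3] A. Caponnetto, T. Poggio, and S. Smale. On a model of visual cortex: learning invariance and selectivity from image sequences. Technical Report MIT-CSAIL-TR-2008-030, CBCL-272, 2008.

[4] A. Christmann and I. Steinwart. Universal kernels on non-standard input spaces. In *Advances in Neural Information Processing Systems* 23, pages 406–414, 2010.

[5] S. Duan, S. Yu, Y. Chen, and J. Principe. On kernel method-based connectionist models and supervised deep learning without backpropagation. arXiv:1802.03774, 2018.

[6] A. Eberle and F. Lörler. Relaxation times of non-reversible Markov processes. arXiv:2607.10801, 2026.

[7] A. N. Escalante-B. and L. Wiskott. Improved graph-based SFA: information preservation complements the slowness principle. arXiv:1601.03945, 2016.

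[8] P. Földiák. Learning invariance from transformation sequences. *Neural Computation*, 3:194–200, 1991.

[9] J. Z. HaoChen, C. Wei, A. Gaidon, and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. In *Advances in Neural Information Processing Systems* 34, 2021.

[10] D. J. Korchinski, A. Favero, and M. Wyart. Learn from your own latents and not from tokens: a sample-complexity theory. arXiv:2605.27734, 2026.

[11] T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan, and L. Trevisan. Improved Cheeger's inequality: analysis of spectral partitioning algorithms through higher order spectral gap. arXiv:1301.5584, 2013.

[12] A. Maurer. Unsupervised slow subspace-learning from stationary processes. In *Algorithmic Learning Theory*, pages 363–377, 2006.

[13] I. Steinwart, P. Thomann, and N. Schmid. Learning with hierarchical Gaussian kernels. arXiv:1612.00824, 2016.

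[14] T. Wang and P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. arXiv:2005.10242, 2020.

[15] Y. Wang, Q. Zhang, Y. Wang, J. Yang, and Z. Lin. Chaos is a ladder: a new theoretical understanding of contrastive learning via augmentation overlap. arXiv:2203.13457, 2022.

[16] L. Wiskott and T. Sejnowski. Slow feature analysis: unsupervised learning of invariances. *Neural Computation*, 14:715–770, 2002.

## A Proofs

For $v\in V(j)$ write $C_k=C_v(k)$ and $p_k=\mu(C_k)$. Let $S$ be the indicator that $F_0$ and $F_0'$ lie in the same class.

The inequality of Hypothesis 2.2 extends from rectangles to all measurable subsets of $C_k\times C_k$, by the monotone class theorem. Hence, for every bounded measurable real function $g$ with mean $c_k$ on $C_k$,

$$2\sum_kp_k\int_{C_k}(g-c_k)^2d\mu=\mathbb E\big[S\,(g(F_0)-g(F_0'))^2\big]\le\mathbb E\big[(g(F_0)-g(F_{\tau_j}))^2\big]. \tag{9}$$

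Our upper bounds use the inequality of Hypothesis 2.2 only through (9).

PROOF OF PROPOSITION 3.1:

Put $K=K_v(F_0,F_0')\in[0,1]$. With a uniform threshold in $[0,2]$, the pair is declared similar with conditional probability $K$. Thus

$$\overline{\mathrm{Err}}_v=\mathbb E[(1-S)K+S(1-K)]=m_v-\epsilon_v+\mathbb E\big[S\,\|d_v(F_0,F_0')\|^2\big].$$

Summing (9) over the coordinates of $\phi_v$ in an orthonormal basis bounds the last term by $s_v$.

The second claim follows from $\mathbf 1\{K>1/2\}\le2K$ and $\mathbf 1\{K\le1/2\}\le2(1-K)$. ∎

PROOF OF PROPOSITION 3.2:

Write $s=s_v$, $Y_t=F_{t\tau_j}$ and $\Delta_t=\phi_v(Y_{t+1})-\phi_v(Y_t)$. We must bound $\mathbb E\|Z\|^2$, where $Z=\sum_{t=0}^{r-1}\Delta_t$. Minkowski's inequality gives the bound $r^2s$.

Fix $u>0$. Call a class *large* if $p_k^{-1/2}\le(r/u)p_k$. There are finitely many such classes. Put

$$\Gamma_0=\sum_{k\text{ large}}p_k^{-1/2},\qquad\pi=\sum_{k\text{ not large}}p_k,\qquad\text{so that}\quad\Gamma_p(r/u)=\Gamma_0+r\pi/u .$$

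Let $\mathcal T$ be the random set of times $t\in\{0,\dots,r-1\}$ at which both $Y_t$ and $Y_{t+1}$ lie in large classes. Then $\mathbb P[t\notin\mathcal T]\le2\pi$.

Let $g_i$, $\Delta_{it}$ and $Z_i$ be the coordinates of $\phi_v$, $\Delta_t$ and $Z$ in an orthonormal basis. Put $s_i=\mathbb E\Delta_{i0}^2$, so that $\sum_is_i=s$. Let $I_{it}$ be the closed interval with endpoints $g_i(Y_t)$ and $g_i(Y_{t+1})$, and let $E_i=\bigcup_{t\in\mathcal T}I_{it}$.

The intervals $I_{it}$, $0\le t<r$, cover the interval between $g_i(Y_0)$ and $g_i(Y_r)$. Writing $|E_i|$ for Lebesgue measure, we get $|Z_i|\le\sum_{t\notin\mathcal T}|\Delta_{it}|+|E_i|$. The triangle inequality in $\ell^2$ gives

$$\|Z\|\le A+B,\qquad A=\sum_{t\notin\mathcal T}\|\Delta_t\|,\qquad B^2=\sum_i|E_i|^2 .$$

By the Cauchy–Schwarz inequality,

$$\mathbb EA\le r\sqrt{2\pi s}. \tag{10}$$

We claim that

$$\mathbb EB^2\le4\Gamma_0rs. \tag{11}$$

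If no class is large, then $B=0$. Otherwise let $c_{ik}$ be the mean of $g_i$ on $C_k$, and define the $1$-Lipschitz weight

$$\omega_i(x)=\min_{k\text{ large}}\sqrt{p_k}\,|x-c_{ik}|,\qquad x\in\mathbb R .$$

The set $\{\omega_i\le z\}$ has measure at most $2\Gamma_0z$. Consequently

$$\sum_{t\in\mathcal T}\int_{I_{it}}\omega_i\ \ge\ \int_{E_i}\omega_i\ \ge\ \int_0^\infty(|E_i|-2\Gamma_0z)_+\,dz\ =\ \frac{|E_i|^2}{4\Gamma_0}. \tag{12}$$

On the other hand, the Lipschitz property, used on each half of $I_{it}$, gives

$$\int_{I_{it}}\omega_i\le|\Delta_{it}|\,\frac{\omega_i(g_i(Y_t))+\omega_i(g_i(Y_{t+1}))}2+\frac{\Delta_{it}^2}4 .$$

For $t'\in\{t,t+1\}$, inequality (9) yields

$$\mathbb E\big[\mathbf 1\{t\in\mathcal T\}\,\omega_i(g_i(Y_{t'}))^2\big]\le\sum_{k\text{ large}}p_k\int_{C_k}(g_i-c_{ik})^2d\mu\le\frac{s_i}2 .$$

Therefore, by the Cauchy–Schwarz inequality,

$$\mathbb E\Big[\mathbf 1\{t\in\mathcal T\}\int_{I_{it}}\omega_i\Big]\le\frac{s_i}{\sqrt2}+\frac{s_i}4\le s_i .$$

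Summing over $t$ and $i$ and using (12) proves (11).

Since $K_v\ge0$, we have $\|Z\|\le\sqrt2$. Hence

$$\|Z\|^2\le\|Z\|A+\|Z\|B\le\sqrt2A+\tfrac12\|Z\|^2+\tfrac12B^2,$$

that is, $\|Z\|^2\le2\sqrt2A+B^2$. By (10) and (11),

$$\mathbb E\|Z\|^2\le4r\sqrt{\pi s}+4\Gamma_0rs\le u+\frac{4r^2\pi s}u+4\Gamma_0rs=u+4rs\,\Gamma_p(r/u).$$

This proves (4).

For (5) we may assume $s>0$. We have $\Gamma_p(r/u)\le\Gamma_p(r)/u$ when $u\le1$, and it suffices to take $u=2\sqrt{r\Gamma_p(r)s}$. For (6), use $\Gamma_p\le\sum_kp_k^{-1/2}$ and let $u\to0$. ∎

PROOF OF PROPOSITION 3.3:

We use the same two estimates of the exponential as [3]. The variable $z=\|\Pi_wd_{\widehat w}(F_0,F_0')\|^2$ lies in $[0,2]$ and has mean $2a(1-\bar m)$. Convexity gives $e^{-\lambda z}\le1-(1-e^{-2\lambda})z/2$. Thus

$$m_w\le1-a(1-e^{-2\lambda})(1-\bar m),$$

which is the stated bound on $m_w$.

From $1-e^{-x}\le x$ and Proposition 3.2 we get

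$$s_w\le2\lambda b\,\mathbb E\|d_{\widehat w}(F_0,F_{r\tau_j})\|^2\le2\lambda b\bar D .$$

Proposition 3.1 now gives (7). ∎

PROOF OF PROPOSITION 4.1:

*Existence.* Suppose the layers below $j$ have been chosen. For each $w\in V(j)$ take a pair $(\Pi_w',\lambda_w')$ within $\eta/2$ of the infimum, and put $M_w=\lambda_w'(\Pi_w')^2+(\eta/24)I$.

Since $\|d_{\widehat w}\|^2\le4$, the added term changes the kernel by at most $\eta/6$. It therefore changes $m_w+s_w$ by at most $\eta/2$. The choices $\lambda_j=\max_w\|M_w\|$ and $\Pi_w=(M_w/\lambda_j)^{1/2}$ satisfy Definition 4.1.

*No information is lost.* Write $f\sim_vf'$ if $f=f'$ almost everywhere on every patch of $V(0)$ which equals $v$ or descends from it. For $v\in V(i)$ with $i\ge1$, put $\psi_v=\sqrt{\lambda_i}\,\Pi_v\phi_{\widehat v}$, so that

$$K_v(f,f')=\exp(-\|\psi_v(f)-\psi_v(f')\|^2).$$

By induction on the layer, in every hierarchy $\phi_v$ and $\psi_v$ are continuous and constant on the classes of $\sim_v$.

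When all the operators are injective, the conditions $\phi_v(f)=\phi_v(f')$, $\psi_v(f)=\psi_v(f')$ and $\phi_{\widehat v}(f)=\phi_{\widehat v}(f')$ are equivalent. By induction, each is then equivalent to $f\sim_vf'$.

*Approximation.* We use the following theorem of [4]: if $X$ is a compact subset of a separable Hilbert space, the functions $\exp(-\|\cdot-x\|^2)$, $x\in X$, span a uniformly dense subspace of $C(X)$.

Let $v\notin V(0)$ be a patch of an $\eta$-greedy hierarchy, and take $X=\psi_v(\mathrm{Im}(R))$. By compactness, $\psi_v$ is a quotient map onto $X$. So every continuous real function on $\mathrm{Im}(R)$ which is constant on the classes of $\sim_v$ is a continuous function of $\psi_v$. By the theorem, it is a uniform limit of functions $\langle h,\phi_v(\cdot)\rangle$ with $h\in\mathcal H_v$.

Now let $G_v$ be a continuous mapping into a Hilbert space, constant on the classes of $\sim_v$. Its range is compact, so it is uniformly approximated by its finite-dimensional projections. Approximating their coordinates, we find that $G_v$ is a uniform limit of mappings $T_v\phi_v$ with $T_v$ bounded and linear.

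Let $w\in V(j)$ with $j\ge2$, and let $G=\sum_{v\in\mathrm{Ch}(w)}G_v$ be a sum of such mappings into a common Hilbert space. Then $G$ is a uniform limit of mappings $T\phi_{\widehat w}$ with $T$ bounded and linear. For any such $T$, the pair

$$\lambda=1+\|T\|^2,\qquad\Pi=(T^*T/\lambda)^{1/2}$$

is admissible in (3) and produces the kernel $\exp(-\|Td_{\widehat w}\|^2)$. These kernels converge uniformly to $k_G(f,f')=\exp(-\|G(f)-G(f')\|^2)$. Definition 4.1 therefore gives

$$m_w+s_w\le\mathbb E\,k_G(F_0,F_0')+2\,\mathbb E\big[1-k_G(F_0,F_{\tau_j})\big]+\eta. \tag{13}$$

*Conclusion.* Mark with a tilde the objects of an arbitrary hierarchy, possibly the given one.

For $j=1$, statement (i) is Definition 4.1, because all hierarchies share layer $0$. For $j\ge2$, the mapping $\widetilde\psi_w$ is a sum over the children $v$ of bounded linear images of $\widetilde\phi_v$. So (13) applies to $G=\widetilde\psi_w$ and proves (i).

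For (ii), choose a child $v'$ of $w$ which equals $v$ or has $v$ as a descendant. The mapping $G=\sqrt t\,\widetilde\psi_v$ is constant on the classes of $\sim_{v'}$. Thus (13) applies with $k_G=\widetilde K_v^t$. Since $1-x^t\le t(1-x)$ on $[0,1]$, Proposition 3.2 gives

$$2\,\mathbb E\big[1-\widetilde K_v(F_0,F_{r\tau_i})^t\big]\le t\,\widetilde D_v(r).$$

Combining this with (13) and Proposition 3.1 proves (8). ∎

PROOF OF PROPOSITION 4.2:

Put $\bar K_w=\mathrm{Av}_{v|w}K_v$. This is a positive semi-definite kernel with unit diagonal; let $\chi_w$ be a feature mapping for it. We construct operators such that, for all $w$ above layer $i$,

$$K_w=\exp\big(-2\lambda(1-\bar K_w)\big). \tag{14}$$

In layer $i+1$ take $\Pi_w=I$. Next suppose that (14) holds for the children $v'$ of $w$, and let $c=2\lambda e^{-2\lambda}$. The power series of the exponential and the Schur product theorem show that $K_{v'}-c\bar K_{v'}$ is positive semi-definite. Hence $\phi_{v'}(f)\mapsto\sqrt c\,\chi_{v'}(f)$ extends to a linear contraction $T_{v'}$ on $\mathcal H_{v'}$.

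Take $\Pi_w=\bigoplus_{v'}(T_{v'}^*T_{v'})^{1/2}$. Then $\|\Pi_wd_{\widehat w}\|^2=2c(1-\bar K_w)$. Multiplying by $\lambda_j=e^{2\lambda}/2$ gives (14).

For $x\in[0,1]$ we have

$$e^{-2\lambda(1-x)}\le x+e^{-2\lambda},\qquad1-e^{-2\lambda(1-x)}\le2\lambda(1-x).$$

By (14) and Proposition 3.2, it follows that $m_w\le\mathrm{Av}_{v|w}m_v+e^{-2\lambda}$ and $s_w\le2\lambda\,\mathrm{Av}_{v|w}D_v(\tau_j/\tau_i)$. Proposition 3.1 completes the proof. ∎

A CONSTRUCTION FOR PROPOSITIONS 5.1 AND 5.2:

The feature will be a staircase, to which each class contributes a flat part and possibly a ramp. Fix $r\ge2$ and $\kappa>0$. Let $\ell_k,q_k\ge0$ satisfy $\ell_k+q_k\le p_k$, and assume that

$$\Lambda:=\sum_k\ell_k>0,\qquad p_k\ell_k^2\le\frac{h^2}{r^2}\ \text{ for all }k,\qquad\text{where } h:=\sum_k(\ell_k+q_k). \tag{15}$$

Divide $[0,1]$ into consecutive intervals $I_k$ of lengths $\ell_k/\Lambda$. Choose levels $c_k\in[0,1]$, with $c_k$ in the closure of $I_k$ whenever $\ell_k>0$.

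*The staircase.* Consider the measure $\Lambda\,dz+\sum_kq_k\delta_{c_k}$ on $[0,1]$, of total mass $h$. Let $g:[0,h]\to[0,1]$ be the generalized inverse of its distribution function. It is nondecreasing and $(1/\Lambda)$-Lipschitz, so

$$\int_0^hg'(y)^2dy\le1/\Lambda .$$

Extend $g$ to $(h,1]$ by giving it the value $c_k$ on an interval of length $p_k-\ell_k-q_k$, for each $k$.

We can then partition $[0,1]$ into Borel sets $C_k$ of measure $p_k$ such that, up to null sets, $g\in I_k$ on a part of $C_k$ of measure $\ell_k$ and $g=c_k$ on the rest. By (15),

$$\sum_kp_k\int_{C_k}(g-c_k)^2dy\le\sum_k\frac{p_k\ell_k^3}{\Lambda^2}\le\frac{h^2}{r^2\Lambda}. \tag{16}$$

*The process.* Let $M=\lfloor r/2\rfloor$, so that $r/3\le M\le r/2$. Take $X_0$, $\xi$ and $U$ independent and uniform on $\mathbb R/\mathbb Z$, $[0,1)$ and $[0,1/M]$ respectively. Put

$$X_t=X_0+U\lfloor\xi+tM/r\rfloor\pmod1 .$$

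The time shift replaces $(X_0,\xi,U)$ by $(X_1,(\xi+M/r)\bmod1,U)$, which has the same law. So $(X_t)$ is stationary. It has three further properties:

- $X_r=X_0+MU$ is independent of $X_0$.
- $X_1=X_0$ when $\xi<1/2$.
- The step $W=U\lfloor\xi+M/r\rfloor$ is independent of $X_0$, and $\mathbb EW^2=1/(3rM)\le r^{-2}$.

Toss one independent coin. With probability $h$ let $Z_t=2h\,\mathrm{dist}(X_t,\mathbb Z)$ for all $t$; we then say that the process is *moving*. Otherwise let $Z_t$ be a constant, drawn uniformly from $(h,1]$. In this way $Z_0$ is uniform on $[0,1]$ and independent of $\xi$.

Given $(Z_t)$, define $Y_t$ independently for each $t$ as follows. If $Z_t\in C_k$, then with probability $2p_k$ draw $Y_t$ uniformly from $C_k$, and otherwise put $Y_t=Z_t$.

The process $(Y_t)$ is stationary with uniform marginal. Considering only the event that $\xi<1/2$ and a redraw occurs at time $1$, we get for Borel $A,B\subseteq C_k$

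$$\mathbb P[Y_0\in A,\ Y_1\in B]\ge\frac12\,|A|\cdot2p_k\cdot\frac{|B|}{p_k}=|A||B|. \tag{17}$$

*Slowness.* By (16), at each time $t$,

$$\mathbb E(g(Y_t)-g(Z_t))^2=2\sum_k\iint_{C_k^2}(g(y)-g(y'))^2dy\,dy'\le4\sum_kp_k\int_{C_k}(g-c_k)^2dy\le\frac{4h^2}{r^2\Lambda}.$$

The Lipschitz function $G(x)=g(2h\,\mathrm{dist}(x,\mathbb Z))$ satisfies $\int_0^1G'^2\le4h/\Lambda$. The Cauchy–Schwarz inequality and the uniformity of $X_0$ give

$$\mathbb E(g(Z_1)-g(Z_0))^2=h\,\mathbb E(G(X_0+W)-G(X_0))^2\le h\,\mathbb EW^2\int_0^1G'^2\le\frac{4h^2}{r^2\Lambda}.$$

By Minkowski's inequality, $\mathbb E(g(Y_1)-g(Y_0))^2\le36h^2/(r^2\Lambda)$.

*The images.* Take concentric patches, and split the bottom patch into two half-disks $H$ and $H'$. For $(y,z)\in[0,1]^2$, let $f_{y,z}$ equal $1$ on a sector filling a fraction $y$ of $H$ and on a sector filling a fraction $z$ of $H'$, and $-1$ elsewhere. Each sector starts from a fixed bounding radius. The map $(y,z)\mapsto f_{y,z}$ is continuous and injective, so its range $\mathrm{Im}(R)$ satisfies Hypothesis 2.1.

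Put $F_t=f_{Y_t,g(Y_t)}$, and assign $f_{y,z}$ to class $k$ when $y\in C_k$. Hypothesis 2.2 holds by (17).

Let $\Pi_v$ be the orthogonal projection onto the span of $\mathbf 1_{H'}$, and let $\lambda_1=\kappa/2$. In the normalized inner product of the bottom patch, $\langle f_{y,z},\mathbf 1_{H'}\rangle=z-1/2$ and $\|\mathbf 1_{H'}\|^2=1/2$. We have obtained an example with law $p$ in which

$$K_v(f_{y,z},f_{y',z'})=e^{-\kappa(z-z')^2},\qquad s_v\le\frac{72\,\kappa h^2}{r^2\Lambda}. \tag{18}$$

*A grouping of the classes.* Order the classes so that $p_1\ge p_2\ge\cdots$, and put $\gamma_k(x)=\min\{xp_k,p_k^{-1/2}\}$. Let $Q_0$ be the shortest initial segment of indices with mass at least $1/6$. Let $Q_1$ be the shortest segment following it with mass at least $1/6$, and let $Q$ consist of the remaining indices.

Each of $Q_0$ and $Q_1$ is either a single class or consists of classes of mass below $1/6$. So each has mass at most $1/3$, and $Q$ has mass at least $1/3$. Since $\gamma_k(x)/p_k$ is nondecreasing in $k$,

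$$\sum_{k\in Q}\gamma_k(x)\ge\Gamma_p(x)/3\qquad\text{for all }x>0. \tag{19}$$

PROOF OF PROPOSITION 5.1:

The function $u\mapsto rs\min\{r,\Gamma_p(r/u)\}$ is positive, continuous and nonincreasing on $(0,\infty)$. It therefore has a unique fixed point $u^*$. Either $u^*=r^2s$ or $u^*=rs\Gamma_p(r/u^*)$, and in both cases $D(p,r,s)\le5u^*$. Put $u=\min\{u^*,1/3\}$ and $x=r/u$. Then

$$\tfrac15\min\{1,D(p,r,s)\}\le u\le rs\min\{r,\Gamma_p(x)\}. \tag{20}$$

On $Q_0$ and $Q_1$ take $\ell_k=0$, with $c_k=0$ on $Q_0$ and $c_k=1$ on $Q_1$. Choose $q_k\le p_k$ summing to $u/2$ on each of these two groups.

On $Q$ take $q_k=0$. By (19), we can choose $\ell_k\le\gamma_k(x)/x$ on $Q$ with sum

$$\Lambda=\min\Big\{u,\frac{\Gamma_p(x)}{3x}\Big\}\ge\frac u{3r}\min\{r,\Gamma_p(x)\}.$$

Then $h=u+\Lambda\in[u,2u]$ and $p_k\ell_k^2\le x^{-2}\le h^2/r^2$, so (15) holds. With $\kappa=1/864$, (18) and (20) give

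$$s_v\le\frac{864\,\kappa u}{r\min\{r,\Gamma_p(x)\}}\le s .$$

When the process is moving, $Z_0$ and $Z_r$ are independent and uniform on $[0,h]$. So with probability at least $h\cdot2(u/(2h))^2\ge u/4$, one of them lies in a class of $Q_0$ and the other in a class of $Q_1$. Redrawing preserves the classes, so on this event $|g(Y_0)-g(Y_r)|=1$ almost surely. Therefore

$$\mathbb E\|d_v(F_0,F_r)\|^2\ge\frac u2(1-e^{-\kappa})\ge\frac u{1730},$$

and (20) completes the proof. ∎

PROOF OF PROPOSITION 5.2:

In both parts we take $q_k=p_k-\ell_k$, so that $h=1$. We first show that every such example is uninformative at $w$.

Since $h=1$, the images $F_0$ and $F_r$ are independent. Thus every partition satisfies Hypothesis 2.2 at $w$. Divide $[0,1)$ into intervals whose lengths form the law $p'$. For $n\ge1$, classify $f_{y,z}$ according to the interval containing $ny\bmod1$. This partition has law $p'$.

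Let $S_n(y,y')$ be its same-class indicator. It is the rescaling by $n$ of a fixed periodic function of mean $\epsilon_w$. Hence $S_n$ converges weakly in $L^2([0,1]^2)$ to the constant $\epsilon_w$.

Fix any hierarchy. Let $A_\sigma$ be the set of $(y,y')$ such that $f_{y,g(y)}$ and $f_{y',g(y')}$ are declared similar at $w$ with threshold $\sigma$. These sets are nested, so their indicators form a totally bounded subset of $L^2$. It follows that, uniformly in $\sigma$,

$$\mathrm{Err}_w(\sigma)=\int_{A_\sigma}(1-S_n)+\int_{A_\sigma^c}S_n\ \longrightarrow\ |A_\sigma|(1-\epsilon_w)+(1-|A_\sigma|)\epsilon_w .$$

The limit is at least $\min\{\epsilon_w,1-\epsilon_w\}$, as required.

*Part (i).* Take $\ell_k=0$ on $Q_0\cup Q_1$, with levels $0$ on $Q_0$ and $1$ on $Q_1$. Take $\ell_k=\gamma_k(r)/r$ on $Q$, and $\kappa=3$.

Condition (15) holds, and $\Lambda\ge\Gamma_p(r)/(3r)$ by (19). So (18) gives $s_v\le648/(r\Gamma_p(r))$. Pairs with one image in each of the first two groups give

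$$1-m_v\ge2\cdot6^{-2}(1-e^{-3})>1/20 .$$

*Part (ii).* If $p$ is finite, let $N$ be the number of classes and put $Q'=\{N\}$. Otherwise choose $N\ge3$ with $\sum_{k>N}p_k\le\beta/8$, and put $Q'=\{k>N\}$.

Take $\ell_k=\gamma_k(r)/r$ on $Q'$ and $\ell_k=0$ elsewhere, so that (15) holds. Take $c_k=k/N$ for $k\le N$, which is allowed in the finite case because $I_N=[0,1]$. Let $\kappa=N^2\log(4/\beta)$.

For large $r$ we have $r\Lambda\ge\Gamma_p(r)/N$. In the finite case this holds because $\gamma_N(r)=p_N^{-1/2}$ is eventually the largest term. In the infinite case it holds because $\Gamma_p(r)\to\infty$ while the first $N$ terms stay bounded. Thus, for large $r$,

$$s_v\le\frac{72\,\kappa N}{r\,\Gamma_p(r)}\le\frac\beta2 .$$

For large $r$, the set $\bigcup_{k\le N}\{y\in C_k:g(y)=k/N\}$ has measure at least $1-\beta/8$; in the finite case this is because $\ell_N\to0$. Two points of this set in different classes have similarity at most $e^{-\kappa/N^2}=\beta/4$. Hence

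$$m_v\le\epsilon_v+2\cdot\frac\beta8+\frac\beta4 .$$

So $m_v+s_v-\epsilon_v\le\beta$, and the statement holds with $C=72\kappa N$. ∎
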